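# The Long Road to Neural Collapse: Hadamard Dynamics Simulate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Hadamard initialization, cross-entropy gradient flow on the unconstrained features model reaches neural collapse, and a Kullback–Leibler (KL) divergence decreases on the way. We ask what else constrains the route. Although the model has only orthonormal inputs and balanced labels, we show that it is universal: the solution path of any parametric linear program over a rational polytope can be encoded in a small initialization, with polynomially many classes, and read off from the singular values during training. Consequently, with $K$ classes, one trajectory can linger at $2^{\Omega(K^{1/3})}$ different saddles before it collapses, with the rank alternately rising and falling. Under squared loss, the same initializations give at most $K$ transitions. We also determine all continuous statistics of the normalized spectrum that decrease along the flow for arbitrarily large $K$: they are exactly the nondecreasing functions of the KL divergence.

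## 1 Introduction

### 1.1 Motivation

Late in training, the class means and classifiers of a deep network often form a regular simplex, a phenomenon called neural collapse (NC) [1]. In the unconstrained features model (UFM), NC maximizes the margin, and all other KKT points of the max-margin problem are saddles [2]. Garrod, Keating and Thrampoulidis [3] made the cross-entropy (CE) trajectories of this model tractable. Their Hadamard initialization freezes the singular vectors, and the normalized singular values then converge to the uniform vector while a KL divergence decreases.

They also found that the route is not always direct. A trajectory can approach a low-rank saddle first, and several familiar distances to NC can increase for a while. These examples are compatible with a simple picture in which the network passes a few saddles of growing rank and then collapses. Under mean squared error (MSE) loss that picture is correct, since each singular value switches on once [4]. It is plausible for CE too, because the model has no data in which complexity could hide: the inputs are orthonormal and the classes are interchangeable.

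This leads to our question: *apart from lowering the KL divergence, what must a trajectory do on its way to collapse?*

### 1.2 Contributions

**Universality.** Given a rational polytope and a linear objective with one parameter, we construct a small Hadamard initialization from which the singular values trace the optimal vertices in order (Theorem 1). The parameter is the logarithm of the logit norm. The number of classes is polynomial in the size of the program, and the loss depends on nothing but that number.

**Long itineraries.** One trajectory can visit $2^{\Omega(K^{1/3})}$ saddles. Both the rank and the Euclidean distance to NC change direction at every step (Theorem 2).

**Uniqueness of the Lyapunov function.** Up to reparametrization, the KL divergence is the only continuous statistic of the normalized spectrum that is monotone for arbitrarily large $K$ (Theorem 3). Previously, candidates were ruled out one at a time.

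The main construction realizes an arbitrary polytope as a set of Hadamard spectra that share the same smallest margins. The difficulty is to keep the multipliers of these margins positive, so that the flow stays on the polytope.

## 2 Background

**Hadamard dynamics.** The UFM has $K$ classes of equal size, a classifier $W\in\mathbb R^{K\times d}$ with $d\ge K$, and a feature matrix $H$ with one free column per sample. Both matrices follow gradient flow on the unregularized CE loss of the logits $WH$.

Let $K=2^m$. Index the classes by $G=\mathbb F_2^m$, and put
$$I=G\setminus\{0\},\qquad \chi_j(i)=(-1)^{i\cdot j},\qquad \Psi_{ij}=1-\chi_j(i)\quad(i,j\in I).$$
The matrix $\Psi$ is symmetric and invertible, with entries in $\{0,2\}$ and row sums $K$. Under balanced Hadamard initialization, the singular vectors of the logits are the characters of $G$ at all times. After rescaling, the nontrivial singular values $a\in(0,\infty)^I$, which we call *modes*, satisfy [3, Section 3.2]
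$$\frac{da}{dt}=\frac1D\,a\odot\Psi e^{-\Psi a},\qquad D=1+\sum_{j\in I}e^{-(\Psi a)_j}.\tag{1}$$
Write $\hat a=a/\|a\|_1$. By [3, Theorem 3], the divergence $D_{\rm KL}(\frac1{K-1}\mathbf 1\,\|\,\hat a)$ is nonincreasing and $\hat a$ tends to the uniform vector, which is NC. A second measure studied in [3] is $M=\frac12\|\hat a-\frac1{K-1}\mathbf 1\|_2^2$.

In the clock $d\tau=(1-1/D)\,dt$, Eq. (1) reads
$$\frac{d}{d\tau}\log a=\Psi q,\qquad q=\operatorname{softmax}(-\Psi a).\tag{2}$$
Since $0<\Psi q\le2$, each $a_i$ increases and is bounded on bounded $\tau$-intervals. Hence $t\mapsto\tau$ is a bijection of $[0,\infty)$.

**Saddles.** The entries of $\Psi a$ are the *margins*. Let $\Delta_S$ be the set of probability vectors supported in $S\subseteq I$, and put
$$\gamma(a)=\min_{j\in I}(\Psi a)_j,\qquad \gamma_S=\max_{p\in\Delta_S}\gamma(p).$$

**Definition 1 (Saddle).** A non-uniform $p\in\Delta_I$ is a *saddle* if $\gamma(p)=\gamma_{\operatorname{supp}p}>0$. Its *level* is $\gamma(p)$ and its *rank* is $|\operatorname{supp}p|$.

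By the minimax theorem, a saddle has a probability vector $\omega$, supported on its smallest margins, with $\Psi\omega=\gamma(p)$ on $\operatorname{supp}p$. Give the constraint separating class $g$ from class $g+j$ a multiplier proportional to $\omega_j$. This makes $p$ a KKT direction of the UFM max-margin problem. It is not a local maximum, because $\gamma$ is concave and is maximized on $\Delta_I$ only by the uniform vector. An example is the point $\frac15(1,1,1,2,0,0,0)$ observed in [3].

**Definition 2 (Itinerary).** Saddles $p^1,\dots,p^T$ with distinct levels form an *itinerary* if the following holds for every $\delta>0$. There are a solution of (1) with $a(0)>0$ and $\|a(0)\|_1\le\delta$, and $T$ successive time intervals, such that on the $k$-th interval $\|\hat a-p^k\|_1\le\delta$, while $\|a\|_1$ exceeds $1/\delta$ and grows by a factor of at least $1/\delta$.

The support of a saddle determines its level. An itinerary that uses $r$ modes in total therefore has length at most $2^r$.

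## 3 Saddles on the Way to Collapse

### 3.1 The Flow Executes Linear Programs

We describe polytopes in the following normal form.

**Definition 3 (Unit-sum system).** A *unit-sum system* consists of nonnegative variables and equations $x_{\nu_1}+\dots+x_{\nu_k}=1$ with $k\ge2$. Variables and equations may repeat, and every variable occurs. Its *size* $N$ is the total number of occurrences of variables.

Every rational polytope in a unit cube is the bijective image, under a coordinate projection, of the solution set of such a system. The size is polynomial in the binary length of the defining inequalities. Indeed, the equations $x+y+\bar z=1$ and $z+\bar z=1$ express $x+y=z\le1$. This gives addition, halving and slack variables, and $y+y=1$ gives a constant. Write each inequality with nonnegative integer coefficients on both sides. Divide by a power of two so that both sides are at most $1$ on the cube, and build them by halvings and additions.

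**Theorem 1.** *Let $P\ne\emptyset$ be the solution set of a unit-sum system of size $N$. Let $x_*$ be one of its variables, $\phi$ a linear function, and $\Theta>0$. For every $K=2^m\ge(128N)^3$ there are exponents $c\in[0,\infty)^I$, a set $\Omega\subset I$ of at most $3K^{1/3}$ modes, and an affine map $A:P\to[0,\infty)^\Omega$ with the following properties.*

1. *The coordinates of $A(x)$ include the constant $1$ and every variable of the system.*
2. *Start (1) from $a_i(0)=\epsilon^{1+c_i}$, and let $a^\epsilon[\theta]$ be the state at which $\|a\|_1=\epsilon^{-\theta}$. Let $\mathcal U$ be the open set of $\theta\in(0,\Theta)$ for which $\phi(x)-\theta x_*$ has a unique minimizer $x(\theta)$ in $P$. Then, locally uniformly on $\mathcal U$,*
$$\hat a^\epsilon[\theta]\longrightarrow \hat A(x(\theta))\qquad\text{as }\epsilon\to0,$$
*where $\hat A=A/\|A\|_1$ is extended by zero outside $\Omega$.*
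3. *Each of these limits is a saddle, and its level is a strictly increasing function of $x_*(\theta)$.*

The proof occupies Sections 5.1–5.3. By the first property, the optimal solution is read off as ratios of singular values.

In particular, a group of singular values can follow any prescribed finite pattern. Given rational points $\xi^1,\dots,\xi^T\in[0,1]^k$, take the convex hull of the points $(l/T,\,l^2/T^2,\,\xi^l)$. Let $x_*$ be the first coordinate and $\phi$ the second. The $l$-th point is the unique minimizer at $\theta=2l/T$. So $k$ ratios of singular values pass arbitrarily close to $\xi^1,\dots,\xi^T$ in order, before all of them tend to $1$.

### 3.2 Long Itineraries

**Theorem 2.** *There is a constant $c_0>0$ such that, for all sufficiently large $K=2^m$, some itinerary has length at least $2^{c_0K^{1/3}}$ and uses at most $3K^{1/3}$ modes in total. Compared with any even-numbered saddle of this itinerary, each odd-numbered saddle has a smaller value of $M$, and a rank larger by at least $c_0K^{1/3}$.*

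The proof is in Section 5.4. In terms of the number $r$ of modes used, the length is $2^{\Omega(r)}$. This matches the upper bound $2^r$ up to the constant in the exponent.

**Comparison with MSE.** Under MSE loss, each singular value solves its own logistic equation [4]. From the same initializations it switches on once and stays on, so there are at most $K$ transitions.

**Beyond Hadamard initialization.** For a fixed accuracy $\delta$, an itinerary is completed in finite time. By continuous dependence on initial conditions, the normalized logits follow it, to accuracy $2\delta$, from an open set of initial matrices $(W,H)$ in the full parameter space. These initializations are extremely ill-conditioned, and we make no claim about typical ones.

## 4 KL Is the Only Spectral Lyapunov Function

To compare different values of $K$, record the normalized spectrum as a probability measure of mean one:
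$$\mu_a=\frac1{K-1}\sum_{i\in I}\delta_{(K-1)\hat a_i}.$$
Let $\mathcal M$ be the set of probability measures with mean one and compact support in $(0,\infty)$. A *spectral statistic* is a map $\mathcal F:\mathcal M\to\mathbb R$ that is weakly continuous on the measures supported in any fixed compact subset of $(0,\infty)$. The divergence of [3] is the statistic $\mathrm{KL}(\mu)=-\int\log y\,d\mu(y)$.

**Theorem 3.** *For a spectral statistic $\mathcal F$, the following are equivalent.*

1. *For infinitely many $K=2^m$, $\mathcal F(\mu_{a(t)})$ is nonincreasing along every positive solution of (1).*
2. *The same holds for every $K=2^m$.*
3. *$\mathcal F=\psi\circ\mathrm{KL}$ for a nondecreasing function $\psi$.*

The proof is in Section 5.5. As an example, suppose that $\mathcal F(\mu)=\int g\,d\mu$ is monotone, with $g$ continuous. Both $\mathcal F$ and $\mathrm{KL}$ are affine in $\mu$, so $\psi$ is affine. Testing on two-point measures then gives $g(y)=-\alpha\log y+\beta y+\beta'$ with $\alpha\ge0$. Every other $f$-divergence from the uniform spectrum therefore increases along some trajectory, for all sufficiently large $K$. The restriction to large $K$ is necessary, since $M$ is monotone for $K=4$ [3, Theorem 4].

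## 5 Proofs

We first embed the polytope and describe the limit $\epsilon\to0$. We then prove the three theorems in order.

### 5.1 Embedding a Polytope in the Hadamard Matrix

**Lemma 1.** *Let $P$, $x_*$ and $K$ be as in Theorem 1. There are sets $\Omega,J\subset I$ with $|\Omega|\le3K^{1/3}$, constants $w,C,\eta>0$, and an affine map $A:P\to[0,\infty)^\Omega$ with property 1 of that theorem, such that:*

- **(a)** *$A(P)=\{z\in[0,\infty)^\Omega:(\Psi z)_j=w\text{ for all }j\in J\}$, and on this set every margin outside $J$ exceeds $w$;*
- **(b)** *$\|A(x)\|_1=C-\eta x_*$;*
- **(c)** *if $S\subseteq\Omega$ contains the support of some $A(x)$, then every maximizer of $\gamma$ on $\Delta_S$ lies in $\hat A(P)$.*

**Proof.** Write $G=B\times B\times B\times\mathbb F_2^{m'}$ with $m'\in\{0,1,2\}$. Then $w=|B|$ satisfies $64N\le w\le K^{1/3}$. Fix a subspace $V\subset B$ of size $w/4$. Put $h=w/8-1$, which is odd, and $\eta=2^{-h}$.

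Let $v_0=0$, and choose distinct nonzero $v_1,\dots,v_h\in V$ with
$$v_3=v_1+v_2 .$$
Identify the set $O$ of the $N$ occurrences with further distinct nonzero elements of $V$. We regard nonzero triples in $B^3$ as modes. Given weights on triples, the *load* of $v\in B$ in position $k\in\{1,2,3\}$ is the total weight of the triples whose $k$-th entry is $v$.

*Step 1: encoding the system.* Let $x_o$ be the variable at occurrence $o$. Let $\pi$ permute the occurrences of each variable in a single cycle. Choose one occurrence in each equation as its *leader*, and let $\bar o$ be the leader of the equation containing $o$. Take the following distinct triples.

| Triple | Range | Weight |
|---|---|---|
| $(o,o,\bar o)$ | all $o$ | $x_o$ |
| $(o,\pi o,o)$ | $o\ne\bar o$ | $1-x_o$ |
| $(\bar o,\pi\bar o,o)$ | $o\ne\bar o$ | $x_o$ |

For $x\in P$, these weights give load $1$ to every element of $O$ in every position.

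Conversely, consider nonnegative weights with these loads. Let $z_o$ be the weight of $(o,o,\bar o)$. Let $z'_o$ be the total weight of the triples in the last two rows that begin with $o$. The first two positions give $z_o+z'_o=1=z_{\pi o}+z'_o$, so $z_o$ depends only on the variable at $o$. The third position at each leader gives the corresponding equation of the system. The first and third positions at the non-leaders then force the remaining weights. So the weights come from a unique $x\in P$.

Now pick an occurrence $o$ of $x_*$. Replace $(o,o,\bar o)$ by the two triples $(v_h,o,\bar o)$ and $(o,v_h,v_h)$, each of weight $x_*$, and call the resulting set $E$. In any weighting of $E$ with unit loads on $O$, the two new triples have equal weight, as one sees by summing the loads over $O$ in the first two positions. Such nonnegative weightings therefore still correspond bijectively to $P$. They give $v_h$ load $x_*$ in each position.

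*Step 2: completing the loads.* Let $\Omega$ consist of $E$ and the following modes, and let $A(x)$ be the vector of all weights.

- *Chain.* For $1\le l\le h$, the three permutations of $(v_{l-1},v_l,v_l)$, each with weight $t_l$. Here $t_{h+1}=x_*$ and $t_l=(1-t_{l+1})/2$.
- *Padding.* For each unused nonzero $v\in V$, the triple $(v,v,v)$ with weight $1$.
- *Background.* For each $v\in B\setminus V$, the triples $(v,0,0)$, $(0,v,0)$ and $(0,0,v)$ with weight $1$. Also the $m'$ unit vectors of $\mathbb F_2^{m'}$, with weight $w/2$.

Counting gives $|\Omega|\le3w$. Every nonzero element of $B$ now has load $1$ in every position. Conversely, unit loads determine the weights of all triples from those on $E$. For the chain this follows by downward induction, since the three weights at index $l$ have all pairwise sums equal to $1-t_{l+1}$.

View $G$ as a product of $3+m'$ factors, and let $J$ be the set of indices with exactly one nonzero component. If that component is $\xi$ in the $k$-th copy of $B$, the margin is
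$$\sum_{v\in B\setminus\{0\}}\operatorname{load}_k(v)\,(1-\chi_\xi(v)).$$
The analogue of $\Psi$ for $B$ is invertible with row sums $w$. So these margins all equal $w$ exactly when all these loads equal $1$. The other margins in $J$ are twice the weights of the unit vectors. This proves the identity in (a).

An index outside $J$ has at least two nonzero components. Each collects at least $w-|V|=3w/4$ from the background modes in its own factor. Its margin is therefore at least $3w/2$, which completes (a).

The total weight of $E$ is $N+x_*$. Since $t_l-\frac13=(-\frac12)^{h+1-l}(x_*-\frac13)$, the coefficient of $x_*$ in $\|A(x)\|_1$ is $1+3\sum_{l=1}^h(-\frac12)^l=-\eta$. This proves (b).

*Step 3: a bounded dual solution.* Let $S$ be as in (c). Choose $x^S$ to maximize $x_*$ subject to $\operatorname{supp}A(x)\subseteq S$. It remains optimal if the support constraint is imposed only on $E$. This is clear if $x^S_*=1$. Otherwise all weights of $A(x^S)$ outside $E$ are positive, so $S\supseteq\Omega\setminus E$.

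Let $n_e$ be the number of entries of $e\in E$ equal to $v_h$. The weights of $x^S$ then maximize $\sum_en_ez_e=3x_*$ over nonnegative weightings $z$ of $E\cap S$ with unit loads on $O$. Linear programming duality gives numbers $\zeta_k(o)$ such that, with the convention $\zeta_k(v_h)=0$,
$$\zeta_1(e_1)+\zeta_2(e_2)+\zeta_3(e_3)\ge n_e\qquad(e\in E\cap S),\tag{3}$$
with equality when $A(x^S)_e>0$.

We may take $\zeta$ in a minimal face of the dual polyhedron, solving a nonsingular square subsystem of (3) with its other coordinates zero. The coefficient matrix is a $0/1$ matrix with $3N$ columns and at most three ones per row. Hadamard's inequality bounds its minors by $3^{3N/2}\le6^N$. As $\sum_en_e=3$, Cramer's rule gives $|\zeta_k(o)|\le3\cdot6^N$. Using $h\ge8N-1$ and $N\ge2$, we get
$$\eta\sum_{o\in O}|\zeta_k(o)|\le\tfrac18 .\tag{4}$$

*Step 4: positive multipliers.* For $k=1,2,3$, define $y_k:B\to\mathbb R$ by
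$$y_k(v_l)=\tfrac13\big(1-(-\tfrac12)^l\big)\quad(0\le l\le h),\qquad y_k(o)=\tfrac13\big(1-\eta\zeta_k(o)\big),$$
with $y_k=\frac13$ on the rest of $V$ and $y_k=1$ outside $V$. Note that $y_k(0)=0$ and $y_k(v_h)=\frac13(1+\eta)$.

The sum $\sum_ky_k(e_k)$ equals $1$ on chain, padding and background triples. On $E$ it equals $1+\frac\eta3\big(n_e-\sum_k\zeta_k(e_k)\big)$.

Define a vector $\omega$ supported on $J$. It equals $\frac12$ at the $m'$ unit vectors. At $\xi\ne0$ in the $k$-th copy of $B$, it equals
$$\omega_{k,\xi}=\frac1w\sum_{v\in B}(1-y_k(v))\chi_\xi(v).$$
Fourier inversion and $y_k(0)=0$ give $\sum_{\xi\ne0}\omega_{k,\xi}(1-\chi_\xi(v))=y_k(v)$. Hence (3) implies
$$\Psi\omega\le1\ \text{ on }S,\qquad \Psi\omega=1\ \text{ on }\operatorname{supp}A(x^S).\tag{5}$$

We claim that $\omega$ is strictly positive on $J$. We have
$$3w\,\omega_{k,\xi}=2\sum_{v\in V}\chi_\xi(v)+\sum_{l=0}^h(-\tfrac12)^l\chi_\xi(v_l)+\eta\sum_{o\in O}\zeta_k(o)\chi_\xi(o).$$
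The first sum is nonnegative because $V$ is a subspace. Put $\alpha=\chi_\xi(v_1)$ and $\beta=\chi_\xi(v_2)$. As $v_3=v_1+v_2$, the terms with $l\le3$ total $1-\frac\alpha2+\frac\beta4-\frac{\alpha\beta}8\ge\frac38$. The terms with $l\ge4$ total at least $-\frac18$, and so does the last term by (4). This proves the claim.

By (5) and (a), $\|A(x^S)\|_1=\omega\cdot\Psi A(x^S)=w\|\omega\|_1$. So $\gamma(\hat A(x^S))=1/\|\omega\|_1$. For any $p\in\Delta_S$,
$$\gamma(p)\,\|\omega\|_1\le\omega\cdot\Psi p\le1 .$$
A maximizer $p$ attains equality throughout. Since $\omega>0$ on $J$, all its margins in $J$ equal $\gamma(p)$. By (a), $p\in\hat A(P)$. ∎

### 5.2 The Small-Initialization Limit

The next lemma combines the logarithmic rescaling used in [5, 6] with the smoothed margin of Lyu and Li [7].

Let $c\ge0$ be such that $S_0=\{i:c_i=0\}$ is nonempty and $\gamma_{S_0}>0$. Start (2) from $a_i(0)=\epsilon^{1+c_i}$. Put $L=\log(1/\epsilon)$, use the time variable $s=\tau/L-\frac{K-1}K$, and let $u^\epsilon(s)=L^{-1}\log a^\epsilon(s)$.

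**Lemma 2.** *Every sequence $\epsilon\to0$ has a subsequence along which $u^\epsilon$ converges locally uniformly to a Lipschitz function $u$. Put $f(s)=\max_iu_i(s)$ and $S(s)=\{i:u_i(s)=f(s)\}$. Along this subsequence:*

- **(a)** *For $s\ge0$ we have $u(s)=-c+\Psi\lambda(s)$, where $\lambda(s)\ge0$ and $\|\lambda(s)\|_1=s$.*
- **(b)** *If $f$ is differentiable at $s>0$, then $f'(s)=\gamma_{S(s)}$. In that case, whenever $s_\epsilon\to s$, every limit point of $\hat a^\epsilon(s_\epsilon)$ maximizes $\gamma$ on $\Delta_{S(s)}$.*

**Proof.** We have $du^\epsilon/ds=\Psi q$ with $q\in\Delta_I$. By Arzelà–Ascoli, $u^\epsilon$ and $\int_0^sq$ converge along a subsequence, to $u$ and $\lambda$. While $f<0$, we have $a^\epsilon\to0$, so $q$ tends to the uniform vector and $u'=\frac K{K-1}\mathbf 1$. Hence $u(0)=-c$, and (a) follows.

The function $\lambda$ is coordinatewise nondecreasing. Pairing $u$ with a maximizer of $\gamma$ on $\Delta_{S(s)}$ therefore gives
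$$f(s')\ge f(s)+(s'-s)\gamma_{S(s)}\qquad(s'\ge s\ge0).\tag{6}$$
In particular, $f(s)>0$ for $s>0$. Put $r=\|a^\epsilon\|_1$. Then $L^{-1}\log r\to f$, so $r\to\infty$ locally uniformly on $s>0$.

Let $\beta=\Psi q$, $\bar\beta=\hat a\cdot\beta$, and $\tilde\gamma=-r^{-1}\log\sum_je^{-(\Psi a)_j}$. The quantity $r(\bar\beta-\tilde\gamma)$ is the entropy of $q$, and
$$\tilde\gamma\le\gamma(\hat a)\le\bar\beta\le\tilde\gamma+\frac{\log K}r .$$
Differentiating along (2) gives
$$\frac{d\log r}{d\tau}=\bar\beta,\qquad \frac{d\tilde\gamma}{d\tau}=\sum_i\hat a_i\beta_i^2-\tilde\gamma\bar\beta\ge\bar\beta(\bar\beta-\tilde\gamma)\ge0 .$$
Thus, locally uniformly on $s>0$, both $\gamma(\hat a)$ and the $s$-derivative of $L^{-1}\log r$ are within $o(1)$ of the nondecreasing function $\tilde\gamma$. Integrating on either side of $s_\epsilon$, we obtain for $0<\delta<s$
$$\frac{f(s)-f(s-\delta)}\delta-o(1)\le\gamma(\hat a^\epsilon(s_\epsilon))\le\frac{f(s+\delta)-f(s)}\delta+o(1).$$
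So every limit point $p$ of $\hat a^\epsilon(s_\epsilon)$ has $\gamma(p)=f'(s)$. It is supported in $S(s)$, since the other modes are smaller by a positive power of $\epsilon$. Hence $f'(s)=\gamma(p)\le\gamma_{S(s)}$, and (6) gives equality. ∎

### 5.3 Proof of Theorem 1

Subtract a constant from $\phi$ so that $\min_P\phi=0$. By Lemma 1(a), minimizing $\eta\phi$ over $A(P)$ is a linear program in standard form. Its reduced costs at an optimal dual solution are numbers $c_i\ge0$, for $i\in\Omega$, with
$$c\cdot A(x)=\eta\phi(x)\qquad(x\in P).$$
They vanish on the support of $A(x)$ when $x$ minimizes $\phi$, so $\gamma_{S_0}>0$. Put $\bar s=\Theta C/w$, and set $c_i=2\bar s+1$ outside $\Omega$.

Take any subsequential limit from Lemma 2. For $0\le s\le\bar s$ and $i\notin\Omega$, we have $u_i(s)<0\le f(s)$. Hence $S(s)\subseteq\Omega$. Define
$$F_x(s)=\frac{sw-\eta\phi(x)}{C-\eta x_*},\qquad F(s)=\max_{x\in P}F_x(s).$$
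The affine function $F_x$ has slope $\gamma(\hat A(x))\ge w/C$, and the maximum is attained at a vertex of $P$. So $F$ is piecewise affine and strictly increasing, with $F(0)=0$ and $F(\bar s)\ge\Theta$.

We show that $f=F$ on $[0,\bar s]$. By Lemma 1(a,b) and Lemma 2(a),
$$f(s)\ge\hat A(x)\cdot u(s)\ge F_x(s).\tag{7}$$
The first inequality is tight exactly when $\operatorname{supp}A(x)\subseteq S(s)$. The second is tight exactly when $\lambda(s)$ is supported in $J$, a condition that does not involve $x$.

Suppose that $f(s)=F(s)$ for some $s<\bar s$, as is true at $s=0$. Then both inequalities are tight for some $x$. By Lemma 1(c), every maximizer of $\gamma$ on $\Delta_{S(s)}$ has the form $\hat A(x')$. Both inequalities are tight for $x'$ as well, so
$$F_{x'}(s)=F(s),\qquad\text{and }F_{x'}\text{ has slope }\gamma_{S(s)}.\tag{8}$$
For $s'$ slightly larger than $s$, continuity gives $S(s')\subseteq S(s)$. By Lemma 2(b), $f'\le\gamma_{S(s)}$ almost everywhere there. Therefore $f(s')\le F_{x'}(s')\le F(s')$, and (7) gives equality. Since $f$ and $F$ are continuous, they agree on all of $[0,\bar s]$.

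Now let $\theta\in\mathcal U$, and define $s\in(0,\bar s)$ by $F(s)=\theta$. The inequality $F_x(s)\le\theta$ rearranges to
$$sw-\theta C\le\eta\,(\phi(x)-\theta x_*).$$
So the maximizers of $F_x(s)$ are exactly the minimizers of $\phi(x)-\theta x_*$. The only one is $x(\theta)$, and hence $f=F$ is differentiable at $s$.

Let $\theta_\epsilon\to\theta$. The time $s_\epsilon$ at which $\|a\|_1=\epsilon^{-\theta_\epsilon}$ tends to $s$, because $F$ is strictly increasing. By Lemma 2(b) and (8), every limit point of $\hat a^\epsilon(s_\epsilon)$ equals $\hat A(x(\theta))$. This limit does not depend on the subsequence, and $x(\cdot)$ is locally constant on $\mathcal U$. Property 2 follows.

The limit maximizes $\gamma$ on $\Delta_{S(s)}$, and hence among the vectors with support inside its own. It is non-uniform because $\Omega\ne I$. Its level is $w/(C-\eta x_*(\theta))$, which proves property 3. ∎

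### 5.4 Proof of Theorem 2

We use a linear relaxation of the tent-map expansion of a parabola [8]. Take the equations $g_k+\bar g_k=1$ for $0\le k\le n$, together with
$$\alpha_k+\alpha_k+\bar g_k=1,\qquad \alpha_k+\beta_k+\bar g_{k-1}=1,\qquad \alpha_k+\beta'_k+g_{k-1}=1$$
for $1\le k\le n$. This system has size $N_0=11n+2$. All its variables are determined by $g_0,\dots,g_n$, which are subject to
$$0\le g_0\le1,\qquad 0\le g_k\le2\min(g_{k-1},1-g_{k-1}).$$
Add $3N_0$ copies of the equation $\alpha_n+\alpha_n+\bar g_n=1$, each with $\bar g_n$ as leader. The polytope is unchanged, and the size becomes $N=10N_0$. Take the largest $n$ with $(128N)^3\le K$, so that $n$ has order $K^{1/3}$. Apply Theorem 1 with
$$x_*=g_0,\qquad \phi=g_0-\sum_{k=1}^n4^{-k}g_k,\qquad\Theta=3 .$$

*Length.* The constraints imply
$$g_{k-1}(1-g_{k-1})\ge\tfrac{g_k}2\big(1-\tfrac{g_k}2\big)=\tfrac14g_k+\tfrac14g_k(1-g_k),$$
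with equality exactly when $g_k=2\min(g_{k-1},1-g_{k-1})$. Iterating gives $\phi\ge g_0^2$. Equality holds exactly when the $g_k$ are the tent-map iterates of $g_0$ and $g_n\in\{0,1\}$.

For $1\le j\le2^n$, the iterates of $g_0=j2^{-n}$ end at $g_n=j\bmod2$. Call the resulting point $x^j$. At $\theta=2j\cdot2^{-n}$,
$$\phi-\theta g_0\ge(g_0-\theta/2)^2-\theta^2/4\ge-\theta^2/4,$$
with equality throughout only at $x^j$. So $x^j$ is the unique minimizer on an open interval around this $\theta$. By Theorem 1, the saddles $\hat A(x^1),\dots,\hat A(x^{2^n})$ form an itinerary supported in $\Omega$.

*Oscillation.* Each added equation contributes seven triples. For even $j$, three have weight $1$ and the rest vanish. For odd $j$, six have weight $\frac12$ and one vanishes. In passing from an even to an odd index, the added equations thus raise the rank by $9N_0$ and lower $\|A\|_2^2$ by $\frac92N_0$.

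The original equations contribute at most $3N_0$ triples, with weights in $[0,1]$. The chain changes the rank by at most $3$, since only $t_h$ can vanish. It changes $\|A\|_2^2$ by at most $3$, since $t_l\in[0,\frac12]$ varies by at most $2^{-(h+1-l)}$. All other weights are constant. Overall, the rank rises by at least $N_0$, and $\|A\|_2^2$ falls by at least $N_0$.

Finally, $2M=\|\hat A\|_2^2-\frac1{K-1}$. By Lemma 1(b) and $\|A\|_2\le\|A\|_1$,
$$0\le\|\hat A\|_2^2-\frac{\|A\|_2^2}{C^2}\le\frac{2\eta}C<\frac1{C^2}.$$
The last step uses $C\le4w$, $\eta=2^{1-w/8}$ and $w\ge128$. So $M$ falls as well. ∎

### 5.5 Proof of Theorem 3

Statement 3 implies statement 2 by [3, Theorem 3], and statement 2 implies statement 1. Assume statement 1.

For a bounded random variable $X$, let $\mu_X$ be the law of $e^X/\mathbb Ee^X$, and write $\mathcal F[X]=\mathcal F(\mu_X)$. This is continuous under uniformly bounded convergence in law.

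**Step 1: a single move.** *Let $\sigma$ be a random sign with mean zero, possibly dependent on $X$. If $\delta>0$ and $\mathbb E[\sigma e^{X-\delta\sigma}]>0$, then $\mathcal F[X-\delta\sigma]\le\mathcal F[X]$.*

The function $\rho(\tau)=\mathbb E[\sigma e^{X-\tau\sigma}]$ is decreasing, so it is at least $\rho(\delta)>0$ on $[0,\delta]$. Let $K\to\infty$ through the values in statement 1, and fix a nontrivial character $\chi=\chi_{j_0}$. Draw independent $X_i$, for $i\in G$, from the law of $X$ given $\sigma=\chi(i)$. Put $z_i(\tau)=e^{X_i-\tau\chi(i)}$.

By Hoeffding's inequality and a union bound, with probability tending to one, all the normalized Fourier coefficients of $e^{X_i}-\mathbb Ee^{X_i}$ are uniformly $o(1)$. Since $e^{-\tau\chi}=\cosh\tau-\chi\sinh\tau$, the same holds for $z_i(\tau)-\mathbb Ez_i(\tau)$. The mean $\mathbb Ez_i(\tau)$ depends on $i$ only through $\chi(i)$. Hence, uniformly in $j\in I$ and $\tau\in[0,\delta]$,
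$$\frac1K\sum_{i\in I}z_i(\tau)\chi_j(i)=\rho(\tau)\,\mathbf 1_{j=j_0}+o(1).$$
By the law of large numbers, we also have $\mu_{z(0)}\to\mu_X$ and $\mu_{z(\delta)}\to\mu_{X-\delta\sigma}$ in probability. Fix realizations with all these properties. For large $K$, the index $j_0$ then gives the unique smallest margin of $z(\tau)$ throughout $[0,\delta]$.

Fix such a $K$, and start (2) from $Rz(0)$ with $R$ large. The error $\log a(\tau)-\log(Re^\tau z(\tau))$ starts at zero. Its derivative is $\Psi(q-\mathbf e_{j_0})$, where $\mathbf e_{j_0}$ is a coordinate vector. By compactness there is $\kappa>0$, independent of $R$, with the following property. While the error is at most $\kappa$ in the maximum norm, every other margin exceeds that of $j_0$ by at least $\kappa R$. During that time the derivative has maximum norm at most $2Ke^{-\kappa R}$.

So the error tends to zero on $[0,\delta]$ as $R\to\infty$. Monotonicity and continuity give $\mathcal F(\mu_{z(\delta)})\le\mathcal F(\mu_{z(0)})$. Letting $K\to\infty$ proves the claim.

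**Step 2: averaging many moves.** *If $Y$ is bounded, $\mathbb EY=0$ and $\mathbb E[Ye^{X+Y}]<0$, then $\mathcal F[X+Y]\le\mathcal F[X]$.*

Let $|Y|\le b$. Given $(X,Y)$, draw independent signs $\sigma_1,\dots,\sigma_T$ with conditional mean $-Y/b$. Each has unconditional mean zero. Put $X^{(k)}=X-\frac bT\sum_{l\le k}\sigma_l$. These variables are uniformly bounded, and
$$\big\|X^{(k)}-X-\tfrac kTY\big\|_{L^2}\le b/\sqrt T .$$
Since $\mathbb E[Ye^{X+sY}]$ increases with $s$, we have uniformly in $k$
$$\mathbb E\big[\sigma_ke^{X^{(k)}}\big]=-\tfrac1b\,\mathbb E\big[Ye^{X+kY/T}\big]+O(T^{-1/2})\ge-\tfrac1b\,\mathbb E\big[Ye^{X+Y}\big]-O(T^{-1/2}).$$
This is positive for large $T$. Step 1 gives $\mathcal F[X^{(k)}]\le\mathcal F[X^{(k-1)}]$ for every $k$, and the claim follows as $T\to\infty$.

**Step 3: connecting two spectra.** Suppose that $0<\mathrm{KL}(\nu)<\mathrm{KL}(\mu)$. Choose independent, bounded, centered variables $Z_0,Z_1$ with $\mu_{Z_0}=\mu$ and $\mu_{Z_1}=\nu$. Neither is constant, so $(1-s)Z_0+sZ_1\ne0$ for all $s\in[0,1]$.

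For centered $Z\ne0$, we have $\mathrm{KL}(\mu_{rZ})=\log\mathbb Ee^{rZ}$. For $r>0$ this has positive derivative, and it increases from $0$ to $\infty$. The implicit function theorem therefore gives a smooth $r(s)>0$, with $r(0)=r(1)=1$, such that $\log\mathbb Ee^{Z_s}$ is affine in $s$ along the path
$$Z_s=r(s)\big((1-s)Z_0+sZ_1\big).$$
Its slope is negative, so $\mathbb E[Z'_se^{Z_s}]$ is negative and bounded away from zero. For consecutive points $s<s'$ of a fine enough partition, $Y=Z_{s'}-Z_s$ is centered and satisfies $\mathbb E[Ye^{Z_s+Y}]<0$. Step 2 yields $\mathcal F(\nu)\le\mathcal F(\mu)$.

By continuity, the same conclusion holds whenever $\mathrm{KL}(\nu)\le\mathrm{KL}(\mu)$. If the two values are equal and positive, approximate $\nu$ by $\mu_{rZ_1}$ with $r\uparrow1$. If $\mathrm{KL}(\nu)=0$, then $\nu=\delta_1$, and we use $\mu_{rZ_0}$ with $r\downarrow0$. Hence $\mathcal F$ is a nondecreasing function of $\mathrm{KL}$. ∎

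## 6 Related Work

**Neural collapse dynamics.** The closest work is [3], which supplies Eq. (1), the KL Lyapunov function, and counterexamples to the monotonicity of particular metrics. Its sequel [9] shows that additional layers create stable low-rank solutions and can make the KL divergence diverge. Our results concern the two-layer model, where every positive Hadamard trajectory still collapses. We know of no earlier superpolynomial lower bound on the number of saddles visited in this model, and no earlier classification of its Lyapunov functions.

**Saddle-to-saddle dynamics.** Jacot et al. [10] conjectured that linear networks pass through saddles of increasing rank as a random initialization is scaled to zero. Our initializations have several scales and our saddles lie at infinity, so that conjecture is not contradicted. Berthier [5] and Pesme and Flammarion [6] described the limiting process for diagonal networks with squared loss. The latter show that coordinates can deactivate for suitable data, and they give an exponential upper bound on the number of steps. Wang, Ghosal and Mazumder [11] solve linear programs with diagonal networks by writing the constraints into the loss. Here the loss is fixed, and the initialization carries the whole program.

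**Parametric programs and universality.** Exponentially long parametric paths go back to Murty [12], and sparse examples appear in [13]. They also occur as regularization paths on specially constructed data [14, 15]. The program in Section 5.4 belongs to this tradition and uses the expansion popularized by Yarotsky [8]. De Loera and Onn [16] proved that three-way transportation polytopes represent all rational polytopes. Our normal form and Step 1 of Lemma 1 are a version of that idea, using the cycle gadget from the standard hardness proof for three-dimensional matching [17]. The new part is the realization inside $\Psi$, with slack in the unwanted margins and positive multipliers on the wanted ones.

## 7 Conclusion

Convergence to NC says little about the route taken. The balanced two-layer UFM can execute an arbitrary parametric linear program before it collapses, and it can gain and lose rank superpolynomially often. Among continuous statistics of the normalized spectrum, only the KL divergence and its reparametrizations register steady progress for all $K$.

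Two questions remain open. The longest itinerary has length between $2^{\Omega(K^{1/3})}$ and $2^{K-1}$, and we do not know the correct power of $K$. Our construction also needs very large $K$ and very small $\epsilon$. It would be useful to know how many saddles can be visited when the initial condition number is polynomial in $K$.
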